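# The computational cost of regression on Riemannian symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Geodesic regression of a manifold-valued response on $k$ covariates is fitted by minimizing a non-convex criterion. We study its computational cost on a fixed compact Riemannian symmetric space whose cut locus has codimension $c$. We assume bounded slopes, bounded conditional densities of smoothness $\alpha\ge0$, and conditional Fréchet functions with quadratic growth constant $\lambda$. For Gaussian covariates we construct a polynomial time estimator that attains the least squares error bound $\lambda^{-1}\sqrt{k/n}$ once $n\ge(2k)^{C\lambda^{-2/(1+c+\alpha)}}$. Sub-Gaussian covariates are covered if the link is identified and the linear predictor stays inside the injectivity radius. On a class of spaces that includes spheres, projective spaces, Kendall's planar shape spaces and SO(3), statistical query algorithms cannot improve the order of this exponent. On the same spaces, if learning with errors is hard, no estimator has cost polynomial in $k$, $1/\lambda$ and the inverse accuracy, although polynomially many observations suffice.

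*Keywords*: Cut locus; Fréchet mean; Geodesic regression; Learning with errors; Linear programming; Statistical query

## 1. Introduction

Directions, rotations and shapes take values in compact Riemannian symmetric spaces (RSSs), and imaging studies routinely relate them to clinical covariates. Cornea *et al.* (2017) gave a semiparametric framework for this purpose. It includes the geodesic link of Fletcher (2013) and Kim *et al.* (2014), and it restricts the residuals only through a conditional moment. Efficient estimation and testing in that framework start from a root-$n$-consistent preliminary estimate, usually the global least squares fit. Cornea *et al.* found that gradient methods depend on their starting values and that inference at a local minimum can mislead. They therefore used a stochastic annealing search.

The computational guarantees that we know of in the literature are local. Loayza-Romero *et al.* (2026) seek local minima by steepest descent. Hanik and von Tycowicz (2026) treat one covariate and data in a convex neighbourhood of a Lie group. Zhou and Uribe (2026) compute stationary points for the related Fréchet regression of Petersen and Müller (2019). The effect of global geometry on limit theorems has been examined closely (Eltzner and Huckemann, 2019; Hotz *et al.*, 2022), but we know of no corresponding theory for the cost of fitting a regression.

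We ask whether the local minima can be overcome, and at what price. The answer is governed by the codimension $c$ of the cut locus. Let $\alpha$ be the smoothness of the conditional densities, let $\lambda$ be the growth constant of the conditional Fréchet functions, and put
$$\sigma=1+c+\alpha .$$
With the space fixed and the slopes bounded, our contributions are as follows.

(a) On every compact RSS, a sequence of linear programs attains the least squares error bound in polynomial time once $n\ge(2k)^{C\lambda^{-2/\sigma}}$. The residuals may be heteroscedastic and may cover the whole space. The covariates are Gaussian, or sub-Gaussian with an identified link that does not wrap around the space.

(b) On the circle, and on irreducible spaces of compact type that are simply connected or have trivial centre, efficient statistical query algorithms need an exponent of the same order $\lambda^{-2/\sigma}$.

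(c) On the spaces in (b), under the learning with errors assumption, no polynomial size procedure reliably finds the least squares fit when $\lambda$ is polynomially small in $k$. This holds for well specified data.

(d) On simply connected RSSs of non-positive curvature, with bounded responses and sub-Gaussian covariates, the conditional moment restriction alone permits root-$n$ estimation in polynomial time.

Several tools come from learning theory.

- Polynomial approximation controls the cost of agnostic learning (Kalai *et al.*, 2008; Diakonikolas *et al.*, 2021).
- Matching Gaussian moments hides a direction from statistical queries (Diakonikolas *et al.*, 2017). This mechanism underlies the known gaps for index models (Damian *et al.*, 2024; Latourelle-Vigeant and Misiakiewicz, 2026).
- Circular regression with a *large* slope is the continuous learning with errors problem of Bruna *et al.* (2021). Our reduction uses the Gaussian lifting of Gupte *et al.* (2022).
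- Our linear program is in the spirit of Sherali and Adams (1990).

Those results do not determine the cost of a model with bounded slopes that is defined through Fréchet means. The new ingredients are the sharp smoothness of Fréchet functions on an RSS, high frequency error laws that have a unique Fréchet mean, and a relaxation whose degree does not grow with the required accuracy.

Section 2 presents the geometry and Section 3 the model. Section 4 constructs the estimator, Section 5 gives the lower bounds and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Differential geometry preliminaries

Except in theorem 3, $\mathcal M$ is a compact connected RSS of dimension $d$, embedded isometrically in a Euclidean space. Fix $o\in\mathcal M$, with geodesic symmetry $s_o$. Let $G$ and $K$ be the identity components of the isometry group and of the isotropy group at $o$. Their Lie algebras satisfy $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=T_o\mathcal M$ and $\mathrm{Exp}_o(v)=\exp(v)\cdot o$. Volume is normalized to 1. Put
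$$\rho_z(y)=\tfrac12\,\mathrm{dist}(z,y)^2,\qquad F_f(z)=\int\rho_z(y)f(y)\,dy .$$
As the curvature is non-negative, $\rho$ is semiconcave in each argument, with Hessian at most the identity.

For simply connected irreducible $\mathcal M$ we use polar co-ordinates (Crittenden, 1962; Helgason, 1978, 1984). Let $\beta$ range over the positive restricted roots, with multiplicities $m_\beta$, and let $\beta_0$ be the highest root. Every $y$ equals $h\cdot\mathrm{Exp}_o(H)$, with $h\in K$ and a unique $H$ in the closed Weyl chamber such that $\beta_0(H)\le\pi$. Then $\mathrm{dist}(o,y)=|H|$, and $y$ is a cut point of $o$ exactly when $\beta_0(H)=\pi$. The volume element is proportional to $\prod_\beta\sin^{m_\beta}\{\beta(H)\}\,dh\,dH$.

The cut locus of such a space has codimension $c=1+m_{\beta_0}$. For a product of these spaces, $c$ is the minimum over the factors. If $\mathcal M$ is not simply connected, then $c=1$.

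Let $\Delta\ge0$ be the Laplacian. Fix a smooth non-increasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$, and set $S_\Omega=\chi(\sqrt\Delta/\Omega)$. A function has *spectrum in* an interval if it is a combination of eigenfunctions of $\sqrt\Delta$ with eigenvalues there. The Besov space $B^\tau_{p,\infty}$ consists of the $L^p$ functions whose differences of a fixed order greater than $\tau$ and step $h$, taken in charts, are $O(|h|^\tau)$ in $L^p$. We use three standard facts for $\Omega\ge1$ and $1\le p\le\infty$ (Triebel, 1992; Geller and Mayeli, 2009).

- (H1) The operators $S_\Omega$ are uniformly bounded on $L^p$.
- (H2) If $u$ has spectrum in $[0,\Omega]$, then $\|u\|_{C^j}\le C_j\Omega^j\|u\|_\infty$.
- (H3) For $\tau>0$, the norm of $B^\tau_{p,\infty}$ is equivalent to $\|u\|_p+\sup_\Omega\Omega^\tau\|u-S_\Omega u\|_p$.

Write $\|\cdot\|_{(\tau)}$ for the Hölder–Zygmund norm of $B^\tau_{\infty,\infty}$, and $\|\cdot\|_{(0)}$ for the supremum norm.

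*Proposition 1.* On every compact RSS, $\rho_o\in B^{1+c}_{1,\infty}$. For every $\alpha\ge0$, $\|F_f\|_{(\sigma)}\le C\|f\|_{(\alpha)}$.

Our converse uses the following condition.

- (G) Either $\mathcal M$ is the circle, or it is irreducible of compact type. In the latter case it is simply connected or has trivial centre, meaning that $K$ fixes no point other than $o$.

*Proposition 2.* Assume (G), and let $\alpha\ge0$ and $A>0$. There are $\varepsilon_0>0$ and a non-zero $V\in\mathfrak p$, with $\exp(2\pi V)$ the identity, that have the following property. For every large integer $\Omega$ there are complex functions $\psi_\ell$, indexed by the integers $\ell\in[\varepsilon_0\Omega,\Omega/\varepsilon_0]$, such that
$$\psi_\ell\{\exp(-tV)\cdot y\}=e^{i\ell t}\psi_\ell(y),\qquad\|\psi_\ell\|_\infty\le\tfrac12,\qquad\|\psi_\ell\|_{C^1}\le C\Omega .$$
Moreover, whenever real numbers $a_\ell$ satisfy $|a_\ell-1|\le1/\Omega$, the function $\psi=\sum_\ell a_\ell\,\mathrm{Re}\,\psi_\ell$ satisfies $\|\psi\|_\infty\le\frac14$, $\|\psi\|_{(\alpha)}\le A$ and
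$$F_\psi(z)-F_\psi(o)\ge\varepsilon_0\,\Omega^{-\sigma}\,\mathrm{dist}(z,o)^2\qquad(z\in\mathcal M).\tag{1}$$

Proposition 1 says that passing from a density to its Fréchet function gains $1+c$ derivatives. Proposition 2 shows that this gain is exact in a strong sense. Since $F_1$ is constant, the density $1+\psi$ has the unique Fréchet mean $o$, although $\psi$ contains only high frequencies along the rotation $\exp(tV)$.

## 3. Intrinsic regression model

### 3.1. Formulation

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,n$, of $(\mathbf x,y)\in R^k\times\mathcal M$. The parameter is $\theta=(q,B)$, where $q\in\mathcal M$ and $B:R^k\to T_q\mathcal M$ is linear. Using the embedding and the Frobenius norm, put $|\theta-\theta'|=|q-q'|+\|B-B'\|$. With the geodesic link, the model of Cornea *et al.* (2017) is
$$\mu(\mathbf x,\theta)=\mathrm{Exp}_q(B\mathbf x),\qquad E[\mathrm{Log}_{\mu(\mathbf x,\theta_*)}(y)\mid\mathbf x]=0.\tag{2}$$

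On a compact space, restriction (2) does not identify $\theta_*$. For example, with isotropic errors on a sphere the antipodal regression satisfies it as well. We therefore require the regression value to be the conditional Fréchet mean. Let $F(z\mid\mathbf x)=E[\rho_z(y)\mid\mathbf x]$ and $0<\lambda\le1$.

- (C1) We have $\|B_*\|\le R$ and, almost surely, $F(z\mid\mathbf x)-F\{\mu(\mathbf x,\theta_*)\mid\mathbf x\}\ge\lambda\,\mathrm{dist}\{z,\mu(\mathbf x,\theta_*)\}^2$ for all $z$.
- (C2) The response has a conditional density with $\|f(\cdot\mid\mathbf x)-1\|_{(\alpha)}\le A$.
- (C3) We have $E[\mathbf x]=0$, $E[\mathbf x\mathbf x^{\rm T}]=I$ and $(E|\mathbf a^{\rm T}\mathbf x|^j)^{1/j}\le L\sqrt j$ for all unit vectors $\mathbf a$ and all $j\ge1$.
- (C4) Either (i) $\mathbf x$ is standard normal, or (ii) $|B_*\mathbf x|\le\varrho$ almost surely, for some $\varrho$ below the injectivity radius, and
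$$E[\mathrm{dist}\{\mu(\mathbf x,\theta),\mu(\mathbf x,\theta_*)\}^2]\ge\kappa|\theta-\theta_*|^2\quad\text{whenever }\|B\|\le2R.\tag{3}$$

Condition (C1) is the usual growth condition in Fréchet regression. Together with (C2) it implies model (2). No smoothness in $\mathbf x$ is assumed of the conditional law. Inequality (3) holds automatically in case (i), as shown in Section A.3.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\mathcal M,\alpha,A,R,L,\varrho$ and $\kappa$. They do not depend on $k$, $n$ or $\lambda$.

### 3.2. A theoretical example: the circle

On $R/2\pi Z$, the Fréchet function of $\cos(\ell y)$ is $(-1)^\ell\ell^{-2}\cos(\ell z)$. For a small constant $\varepsilon$, take $\psi_\ell(y)=-\varepsilon(-1)^\ell\Omega^{-\alpha}e^{-i\ell y}$ when $\ell\in\{\Omega,\Omega+1\}$, and $\psi_\ell=0$ otherwise. Then
$$F_\psi(z)-F_\psi(0)\gtrsim\Omega^{-2-\alpha}\{|e^{i\Omega z}-1|^2+|e^{i(\Omega+1)z}-1|^2\}\gtrsim\Omega^{-2-\alpha}|e^{iz}-1|^2 .$$
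This proves proposition 2 for the circle. Each frequency alone produces many tied minima, and two consecutive frequencies single out one of them. Table 1 lists the resulting exponents for this and other spaces that satisfy (G).

**Table 1.** Order of the exponent of $k$ for bounded densities ($\alpha=0$)

| Response space | $c$ | Exponent |
|---|---|---|
| Circle, real projective spaces, SO(3) | 1 | $\lambda^{-1}$ |
| Kendall's planar shape spaces, complex Grassmannians | 2 | $\lambda^{-2/3}$ |
| Special unitary groups | 3 | $\lambda^{-1/2}$ |
| Sphere $S^d$ | $d$ | $\lambda^{-2/(d+1)}$ |

## 4. Estimation procedures

### 4.1. Intrinsic least squares estimator

Let $\hat\theta_{\rm I}$ minimize $\sum_i\mathrm{dist}\{y_i,\mu(\mathbf x_i,\theta)\}^2$ subject to $\|B\|\le R$. Put $\epsilon_n=\lambda^{-1}\sqrt{k/n}$.

*Theorem 1.* Under (C1)–(C4), $P(|\hat\theta_{\rm I}-\theta_*|>t\epsilon_n)\le C/t$ for all $t\ge1$.

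Theorem 1 is a routine empirical process bound and serves as our benchmark. If computation is free, a sample of order $k/\lambda^2$ gives any fixed accuracy.

### 4.2. A linear programming relaxation

For $g\in G$ define $\Gamma(v,v')=g\exp(v)\exp(v')\cdot o$ on $\mathfrak p\times\mathfrak p=R^{2d}$. Every parameter has co-ordinates $\vartheta=(v,\tilde B)$ for which $\mu(\mathbf x,\theta)=\Gamma(v,\tilde B\mathbf x)$. We give these co-ordinates the Euclidean norm. For a current value $\vartheta_0=(v_0,\tilde B_0)$ and a radius $r$, set
$$z_i(w)=\Gamma\{(v_0,\tilde B_0\mathbf x_i)+rw\},\qquad w\in R^{2d}.$$
With a large constant $C_0$, put
$$\omega=C_0\lambda^{-1/\sigma},\qquad L_1=4+3L,\qquad D=\lceil15L_1^2\omega^2\rceil .$$

Fix a real Schwartz kernel on $R^{2d}$ whose Fourier transform equals 1 near the origin and vanishes outside the unit ball. Let $u^\omega$ be the convolution of $u$ with this kernel at scale $1/\omega$. Put $l_i(w)=\rho_{z_i(w)}(y_i)$, and let $P_i$ be the Taylor polynomial of degree $D$ of $l_i^\omega$ at 0, without its constant term.

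Let $\mathcal W$ be the cubic grid of mesh $\omega^{-\sigma}/(2dD)$ in the ball $|w|\le2L_1n$. The program $\mathrm{LP}(g,\vartheta_0,r)$ minimizes
$$n^{-1}\sum_i\int P_i\,d\nu_i\tag{4}$$
over probability measures $\nu_1,\dots,\nu_n$ on $\mathcal W$, subject to three constraints.

(a) There are a vector $u$ and a matrix $U$ such that $\int w\,d\nu_i=(u,U\mathbf x_i)$ for all $i$.

(b) For each multi-index $I$ with $2\le|I|\le D$, there is a polynomial $p_I$ of degree at most $D$ such that $\int w^I d\nu_i=p_I(\mathbf x_i)$ for all $i$.

(c) For $j=4$ and $j=2D+2$, we have $n^{-1}\sum_i\int|w|^jd\nu_i\le(L_1\sqrt j)^j$.

Each fitted value is thus replaced by a distribution, which removes the local minima. The moment constraints prevent these distributions from following the noise.

### 4.3. Computational algorithm

The estimator $\hat\theta_{\rm L}$ is computed in three steps. The constants $\delta$, $D_0$ and $r_0$ are fixed in the proof.

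*Step 1 (fitted values).* On half of the sample, solve the program with $g$ the identity, $\vartheta_0=0$ and $r=\bar r:=\mathrm{diam}(\mathcal M)+R$. Let $\hat z_i$ be the point of $z_i(\mathcal W)$ nearest to the Euclidean average $\int z_i\,d\hat\nu_i$.

*Step 2 (starting value).* Form a list of candidates as follows.

- In case (i) of (C4), fit a polynomial $\hat h$ of degree $D_0$ to the $\hat z_i$ by ordinary least squares. Let $\Pi$ project onto the leading $\min(d,k)$ eigenvectors of $E[\nabla\hat h^{\rm T}\nabla\hat h]$, the gradient outer product (Samarov, 1993). The candidates are a $\delta$-net of $\{(q,B):\|B\|\le R,\ B=B\Pi\}$.
- In case (ii), fix $\varrho'$ between $\varrho$ and the injectivity radius. For each $q$ in a $\delta$-net of $\mathcal M$, obtain $B$ by regressing $\mathrm{Log}_q(\hat z_i)1\{\mathrm{dist}(q,\hat z_i)\le\varrho'\}$ on $\mathbf x_i$. Keep $(q,B)$ if $\|B\|\le2R$.

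Select the candidate that minimizes $\sum_i\mathrm{dist}\{\hat z_i,\mu(\mathbf x_i,\theta)\}^2$. Choose $g$ so that $g\cdot o$ is its intercept, and let $\vartheta_0=(0,\tilde B_0)$ be its co-ordinates.

*Step 3 (refinement).* Let $r_j=2^{-j}r_0$, and let $J$ be the last index with $r_J\ge\epsilon_n$. For $j=0,\dots,J$, solve $\mathrm{LP}(g,\vartheta_j,r_j)$ on $n_j=\lfloor2^{(j-J)/2}n/8\rfloor$ fresh observations. Project $(\hat u,\hat U)$ onto the unit ball, and add $r_j$ times the result to $\vartheta_j$ to obtain $\vartheta_{j+1}$. Return $\vartheta_{J+1}$.

If step 1 or step 2 has no solution, return any value. An infeasible round of step 3 leaves the current value unchanged. Evaluations of the exponential map, the logarithm and the distance count as single operations.

*Theorem 2.* Let $\mathcal M$ be any compact RSS and assume (C1)–(C4). There are constants $C_1$ and $C_2$ such that, if
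$$n\ge(2k)^{C_1\lambda^{-2/\sigma}},\tag{5}$$
then $\hat\theta_{\rm L}$ is computed in at most $n^{C_2}$ operations and
$$P(|\hat\theta_{\rm L}-\theta_*|>t\epsilon_n)\le C_2(t^{-3/4}+n^{-1/8})\qquad(t\ge1).$$

Theorem 2 requires no starting value and no convexity of the sample or population criterion. For fixed $k$ and $\lambda$, it supplies the root-$n$-consistent first stage on which the efficient procedure of Cornea *et al.* (2017) is built.

The method also applies to non-positively curved spaces, such as that of diffusion tensors. There the growth and identification conditions are automatic.

*Theorem 3.* Let $\mathcal M$ be a simply connected RSS of non-positive curvature. Assume model (2), condition (C3) and $\mathrm{dist}(o,y)\le A$ almost surely. Then a modification of $\hat\theta_{\rm L}$ satisfies the conclusions of theorem 2 with $\lambda=\frac12$ whenever $n\ge(2k)^{C_1}$. The constants depend only on $\mathcal M$, $A$ and $L$.

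## 5. Computational lower bounds

### 5.1. Statistical query algorithms

A statistical query algorithm (Kearns, 1998; Feldman *et al.*, 2017) adaptively chooses functions $\phi:R^k\times\mathcal M\to[-1,1]$. For each it receives a number within a tolerance $\tau$ of $E[\phi(\mathbf x,y)]$, and it must succeed for every such set of answers. Tolerance $\tau$ corresponds to a sample of size $\tau^{-2}$. The class models procedures that see the data through averages, including gradient and annealing searches on least squares or method-of-moments criteria.

*Theorem 4.* Assume (G), and let $\alpha\ge0$, $A>0$ and $R>0$. There are $c_1>0$ and $\lambda_0>0$ such that the following holds for $\lambda\le\lambda_0$ and $k\ge k_0(\lambda)$. Consider any statistical query algorithm that makes at most $\exp(\sqrt k/5)$ queries of tolerance
$$\tau\ge k^{-c_1\lambda^{-2/\sigma}} .$$
There are a law satisfying (C1) and (C2) with standard normal covariates, and valid answers to the queries, under which its error exceeds $R/2$ with probability at least $0.9$.

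Theorem 4 matches the exponent in condition (5) up to a constant factor. The hard laws have a known intercept and a slope of rank 1, and $R$ may be arbitrarily small. For a fixed small $\lambda$, least squares needs a sample linear in $k$, whereas efficient statistical query algorithms need the precision of a sample of size $k^{2c_1\lambda^{-2/\sigma}}$.

### 5.2. Arbitrary polynomial size estimators

In the learning with errors problem, $\mathbf s$ is uniform on $\{-1,1\}^k$. We observe independent pairs $(\mathbf a,\ \mathbf a^{\rm T}\mathbf s+e\bmod p)$, where $\mathbf a$ is uniform modulo $p$ and $e$ is an independent integer error.

- (LWE) For every $C$ there are moduli $p\ge k^C$, of polynomial bit length, and error laws with $E|e|\le pk^{-C}$ for which the problem is hard. That is, no family of polynomial size circuits recovers $\mathbf s$ from polynomially many pairs with probability at least $\frac12$ for all large $k$.

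This is the binary secret form of a standard cryptographic assumption (Regev, 2009; Brakerski *et al.*, 2013; Micciancio, 2018). Below, an estimator is a randomized circuit that reads polynomially many bits of each $\mathbf x_i$ and of the chart co-ordinates of each $y_i$.

*Theorem 5.* Assume (G) and (LWE), and let $\lambda=c_2k^{-1-\sigma}$ for a small constant $c_2>0$. No estimator of size polynomial in $k$ has, for all large $k$, error at most $R/(2\sqrt k)$ with probability $0.9$ under every law satisfying (C1) and (C2) with standard normal covariates. This remains true if the errors, transported to $o$ along the regression geodesic, are independent of $\mathbf x$ and have a known law.

By theorem 1, $\hat\theta_{\rm I}$ reaches half this error, with probability $0.99$, from $O(k^{4+2\sigma})$ observations. Hence, under (LWE), no polynomial size procedure can reliably approximate the global least squares fit to within $R/(4\sqrt k)$.

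## 6. Discussion

On a fixed compact space, local minima can be overcome in polynomial time, but the degree of the polynomial grows as the Fréchet mean becomes less sharply defined. The codimension of the cut locus sets the rate of this growth. Thus a sphere and a shape space of the same dimension can have very different exponents.

The results have limits.

- The sharp lower bound is proved for statistical query algorithms. For unrestricted algorithms we have only the conditional and less precise theorem 5.
- The lower bounds need condition (G), whereas the upper bound does not.
- The estimator uses the constants of the model, including $\lambda$.
- Its grid is exponential in $d$, so it is not yet a practical method for shapes with many landmarks.

## Appendix A: Proofs

### A.1. Proof of proposition 1

*Lemma 1.* Let $\mathcal M$ be simply connected and irreducible, and put $e(y)=\pi-\beta_0(H)$. Then $e$ is Lipschitz and $\mathrm{vol}\{e\le h\}\lesssim h^c$. Off the cut locus, in fixed charts, $|\nabla^j\rho_o|\le C_je^{1-j}$ for $j\ge1$.

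*Proof.* The volume bound follows from the polar volume element, because $\sin\{\beta_0(H)\}\le e$.

Follow a unit speed geodesic from a point $y$ with $e(y)=\varepsilon>0$. Identify the tangent spaces along it with $\mathfrak p$ by transvections, which realize parallel transport. Let $v$ be its velocity and let $X(t)$ be the gradient of $\rho_o$ along it. The Jacobi equation gives
$$X'=\varphi(\mathcal R_X)v,\qquad\mathcal R_X=-\mathrm{ad}_X^2|_{\mathfrak p},\qquad\varphi(u)=\sqrt u\cot\sqrt u .$$
The largest eigenvalue of $\mathcal R_X$ is $(\pi-e)^2$.

Write $\varphi(u)=1+u\varphi_1(u)$ and $Z(X,v)=[X,\varphi_1(\mathcal R_X)v]\in\mathfrak k$. Then $X'=v+[Z(X,v),X]$, so the singular part of the motion is a rotation. To remove it, let $h(t)\in K$ solve $h'h^{-1}=Z(X,v)$, starting at the identity. The vectors $Y=\mathrm{Ad}(h)^{-1}X$ and $W=\mathrm{Ad}(h)^{-1}v$ satisfy
$$Y'=W,\qquad W'=-[Z(Y,W),W].\tag{6}$$
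Since $|W|=1$ and $\pi-e$ is a norm of $Y$, the continuous function $e$ is Lipschitz.

In the disc $|u|<4\pi^2$, the only singularity of $\varphi_1$ is a simple pole at $\pi^2$. By the Neumann series, system (6) is holomorphic on the complex set $|Y-Y(0)|\le\varepsilon/C$, $|W|\le2$, and there $|W'|\le C/\varepsilon$. Cauchy's existence theorem extends the solution, within this set, to a complex disc of radius $\gtrsim\varepsilon$. The derivative of $\rho_o$ along the geodesic is $Y^{\rm T}W$, which is bounded on the disc. Cauchy's estimates bound the $j$th derivative by $C_j\varepsilon^{1-j}$. Polarization in $v$ completes the proof. $\square$

In this case take a difference of $\rho_o$ of order $j>1+c$ and step length $h$. It is $O(h)$ on $\{e\le Ch\}$ and $O(h^je^{1-j})$ elsewhere. Its integral is therefore $O(h^{1+c})$, so $\rho_o\in B^{1+c}_{1,\infty}$. On a product, $\rho_o$ is the sum of the corresponding functions on the factors. If $c=1$, semiconcavity implies that $\nabla\rho_o$ has bounded variation, so $\rho_o\in B^2_{1,\infty}$.

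The operator $f\mapsto F_f$ is self-adjoint and $G$-invariant. It commutes with $\Delta$, because $L^2(\mathcal M)$ is multiplicity free. Hence, for $\Omega\ge2$,
$$(F_f-S_\Omega F_f)(z)=\int(\rho_z-S_\Omega\rho_z)(f-S_{\Omega/2}f)\,dy .$$
By (H1) and (H3), this is $O(\Omega^{-1-c-\alpha}\|f\|_{(\alpha)})$ uniformly in $z$. A further use of (H3) proves proposition 1. $\square$

### A.2. Proof of proposition 2

The circle was treated in Section 3.2. In the remaining cases $d\ge2$ and $K$ acts irreducibly on $\mathfrak p$.

*Lemma 2.* There is a co-ordinate neighbourhood $\mathcal O$ such that, for large $\Omega$, every $\Omega$-Lipschitz vector field $W$ on $\mathcal O$ satisfies $\int_{\mathcal O}|\nabla\rho_o-W|^2\gtrsim\Omega^{-c}$. If $\mathcal M$ is simply connected, $\mathcal O$ can be any small neighbourhood of any cut point.

*Proof.* We claim that, for some $\eta>0$ and all small $h$, there is a set of centres $y$ of volume $\gtrsim h^c$ such that $\nabla\rho_o$ has variance at least $\eta$ on the ball $B(y,h)\subset\mathcal O$. Given the claim, take $h=\sqrt\eta/(2\Omega)$. The average of $|\nabla\rho_o-W|^2$ on each such ball is at least $\eta/4$. Integrating over the centres gives the lemma.

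Suppose that $\mathcal M$ is simply connected. Then $\mathcal O$ contains a cut point with $H$ in the relative interior of the face $\beta_0=\pi$. All the other sines in the volume element are positive there. For fixed small $\delta$, the nearby points with $h/\delta\le e\le2h/\delta$ therefore have volume $\gtrsim h^c$. At these points the Hessian of $\rho_o$ has the eigenvalue $(\pi-e)\cot(\pi-e)$, whose size is $\asymp\delta/h$. By lemma 1, $\nabla\rho_o$ differs from its linearization by $O(\delta^2)$ on $B(y,h)$. The linearization has standard deviation $\gtrsim\delta$, which proves the claim.

Otherwise, take two distinct lifts of $o$ to the universal cover at minimal distance. Let $y_0$ be the midpoint of a minimizing geodesic between them. It is a cut point of neither lift. Every other lift is strictly further from $y_0$, since otherwise there would be a shorter path between two lifts. Near the projection of $y_0$, the function $\rho_o$ is thus the minimum of two smooth functions whose gradients at $y_0$ are opposite and non-zero. Its gradient jumps across a smooth hypersurface, and the claim holds with $c=1$. $\square$

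*Step 1: energy in a frequency band.* Let $\mathcal Z$ be the set of points fixed by $K$. At each such point $K$ is the connected isotropy group, so it fixes no non-zero tangent vector. Consequently $\mathcal Z$ is finite. Linearization near $\mathcal Z$ and compactness elsewhere give
$$\mathrm{dist}(z,\mathcal Z)\lesssim\mathrm{diam}(K\cdot z).\tag{7}$$
Any $z\in\mathcal Z\setminus\{o\}$ is a cut point of $o$, since otherwise $K$ would fix $\mathrm{Log}_o(z)$. By (G), such points occur only when $\mathcal M$ is simply connected.

Let $w$ be $\rho_o$, or $\rho_o-\rho_z$ with $z\in\mathcal Z\setminus\{o\}$. As $w$ is Lipschitz, (H2) and (H3), summed over dyadic bands, give $\|S_\Omega w\|_{C^2}\lesssim\Omega$. The function $\rho_z$ is smooth near $z$. Lemma 2 therefore yields $\|\nabla(w-S_\Omega w)\|_2^2\gtrsim\Omega^{-c}$.

Conversely, proposition 1 gives
$$\|w-S_\Omega w\|_2^2\le\|w-S_\Omega w\|_1\|w-S_\Omega w\|_\infty\lesssim\Omega^{-2-c},$$
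and a dyadic sum gives $\|\nabla(w-S_\Omega w)\|_2^2\lesssim\Omega^{-c}$.

Fix a large constant $\Lambda$ and put $T=S_{\Lambda\Omega}-S_\Omega$. The triangle inequality shows that $\|\nabla Tw\|_2^2\asymp\Omega^{-c}$. The functions $u_z=T\rho_z$ have spectrum in $[\Omega,2\Lambda\Omega]$, so
$$\|u_o\|_\infty\lesssim\Omega^{-1},\qquad\|u_o\|_2^2\asymp\Omega^{-2-c},\qquad\|u_z-u_o\|_2\gtrsim\|u_o\|_2\quad(z\in\mathcal Z\setminus\{o\}).\tag{8}$$

*Step 2: a unique peak.* Put $\Phi(z)=\langle u_z,u_o\rangle/\|u_o\|_2^2$. We show that
$$1-\Phi(z)\gtrsim\min\{1,\Omega^2\mathrm{dist}(z,o)^2\}.\tag{9}$$

The function $\Phi$ is $K$-invariant and has spectrum in $[\Omega,2\Lambda\Omega]$. It satisfies $|\Phi|\le\Phi(o)=1$ and $\Delta\Phi(o)\ge\Omega^2$. By irreducibility its Hessian at $o$ is scalar, hence at most $-(\Omega^2/d)I$. Taylor's theorem and (H2) prove inequality (9) for $\mathrm{dist}(z,o)\le\delta_0/\Omega$, with $\delta_0$ a small constant.

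The formula $N(z,z')=\|u_z-u_{z'}\|_2/\|u_o\|_2$ defines a $G$-invariant pseudometric. We have $N(z,o)^2=2\{1-\Phi(z)\}$ and, by (H2), $N(z,z')\lesssim\Omega\,\mathrm{dist}(z,z')$. Let $\delta$ be much smaller than $\delta_0$, and consider two cases.

- If $\mathrm{diam}(K\cdot z)\ge\delta/\Omega$, connectedness gives $h\in K$ with $\mathrm{dist}(z,h\cdot z)=\delta/\Omega$. The local bound then gives $2N(z,o)\ge N(z,h\cdot z)\gtrsim\delta$.
- Otherwise, by inequality (7), $z$ lies within $C\delta/\Omega$ of some $z'\in\mathcal Z$. If $z'=o$, the local bound applies. If $z'\ne o$, then $N(z,o)\ge N(z',o)-C\delta\gtrsim1$ by expression (8).

This proves inequality (9).

*Step 3: low frequencies along a closed geodesic.* Choose $V\ne0$, tangent to a maximal flat torus, such that $\exp(2\pi V)$ is the identity. Decompose $u_o=\sum_\ell u^{(\ell)}$, where $u^{(\ell)}\{\exp(-tV)\cdot y\}=e^{i\ell t}u^{(\ell)}(y)$. The bound on the spectrum implies that only $|\ell|\lesssim\Omega$ occur. With $\pi_\ell=\|u^{(\ell)}\|_2^2/\|u_o\|_2^2$, we have $\Phi\{\mathrm{Exp}_o(tV)\}=\sum_\ell\pi_\ell e^{i\ell t}$. We claim that for every $\eta>0$ there is $\varepsilon_1>0$ such that
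$$\sum_{|\ell|\le2\varepsilon_1\Omega}\pi_\ell\le\eta^2\quad\text{for all large }\Omega.\tag{10}$$

If not, inequality (10) fails along a sequence with $\Omega\to\infty$ and $\varepsilon_1\to0$. Both $\Phi$ and $\Psi=\Omega^2\Delta^{-1}\Phi$ are positive definite and bounded by 1. By (H2), along a subsequence $\Phi\{\mathrm{Exp}_o(X/\Omega)\}$ and $\Psi\{\mathrm{Exp}_o(X/\Omega)\}$ converge on $\mathfrak p$, locally uniformly with all derivatives.

The limits are positive definite on $\mathfrak p$, because $\exp(-X'/\Omega)\cdot\mathrm{Exp}_o(X/\Omega)$ is within $O(\Omega^{-2})$ of $\mathrm{Exp}_o\{(X-X')/\Omega\}$. Let $m$ and $m'$ be their Bochner measures. The identity $\Phi=\Omega^{-2}\Delta\Psi$ gives $m(d\xi)=|\xi|^2m'(d\xi)$, so $m\{0\}=0$.

For $\xi\ne0$, the analytic function $h\mapsto\langle\mathrm{Ad}(h)\xi,V\rangle$ on $K$ is not identically zero, by irreducibility. It therefore vanishes only on a null set. As $m$ is $K$-invariant, $m(V^\perp)=0$. By Lévy's continuity theorem, $\sum_\ell\pi_\ell\delta_{\ell/\Omega}$ converges weakly to a law with no atom at 0. This contradiction proves the claim.

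*Step 4: the construction.* For a small constant $\varepsilon_2$ and $\ell>0$, put
$$b_\ell=2\{1-\chi(\ell/(\varepsilon_1\Omega))\},\qquad\psi_\ell=-\varepsilon_2\Omega^{1-\alpha}b_\ell\,Tu^{(\ell)} .$$
Then $\psi=-\varepsilon_2\Omega^{1-\alpha}T\tilde u$, where $\tilde u=\sum_{\ell>0}a_\ell b_\ell\,\mathrm{Re}\,u^{(\ell)}$.

The cut-off in $\ell$ is convolution on the circle with a kernel of bounded $L^1$-norm. There are $O(\Omega)$ terms, with $\|u^{(\ell)}\|_\infty\le\|u_o\|_\infty$ and $|a_\ell-1|\le1/\Omega$. Hence $\|\tilde u\|_\infty\lesssim1/\Omega$. The norm bounds in proposition 2 now follow from (H1)–(H3) if $\varepsilon_2$ is small.

By inequality (10), $\|\tilde u-u_o\|_2\le2\eta\|u_o\|_2$ for large $\Omega$. Also $\tilde u$ is invariant under $s_o$, because $u^{(\ell)}\circ s_o=u^{(-\ell)}=\overline{u^{(\ell)}}$. The function $\mathcal E(z)=\langle u_z,\tilde u-u_o\rangle/\|u_o\|_2^2$ is therefore bounded by $2\eta$ and has zero gradient at $o$. Its spectrum lies in $[0,2\Lambda\Omega]$, so (H2) gives
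$$|\mathcal E(z)-\mathcal E(o)|\lesssim\eta\min\{1,\Omega^2\mathrm{dist}(z,o)^2\}.$$
Finally, $F_\psi=-\varepsilon_2\Omega^{1-\alpha}\|u_o\|_2^2(\Phi+\mathcal E)$. For small $\eta$, expressions (8) and (9) give inequality (1). $\square$

### A.3. Proof of theorem 1

We first verify inequality (3) for Gaussian covariates. Two parameters involve at most $2d$ directions of $\mathbf x$, so we may assume $k\le2d$. The value and derivative of $\mu(\cdot,\theta)$ at $\mathbf x=0$ recover $\theta$, and the same is true of their variations in $\theta$. Thus $\theta\mapsto\mu(\cdot,\theta)$ is an injective immersion into $L^2$. It is bi-Lipschitz on the compact set $\|B\|\le2R$, as required.

Every derivative of $\Gamma$ is bounded on $R^{2d}$. This follows from Duhamel's formula in an orthogonal representation of the compact group $G$. If $g\cdot o=q_*$, each $\theta$ with $\|B\|\le2R$ has co-ordinates within $C|\theta-\theta_*|$ of those of $\theta_*$. The loss is a Lipschitz function of $(v,\tilde B\mathbf x)$. Symmetrization and the vector contraction inequality (Maurer, 2016) give
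$$E\sup_{|\theta-\theta_*|\le r,\ \|B\|\le2R}\big|(\mathbb P_n-E)\{\rho_{\mu(\mathbf x,\theta)}(y)-\rho_{\mu(\mathbf x,\theta_*)}(y)\}\big|\lesssim r\sqrt{k/n},\tag{11}$$
where $\mathbb P_n$ is the sample average.

By (C1) and inequality (3), the population excess loss is at least $\lambda\kappa r^2/4$ on the shell $r/2<|\theta-\theta_*|\le r$. By Markov's inequality, $\hat\theta_{\rm I}$ lies in this shell with probability $O(\epsilon_n/r)$. Summing over dyadic shells proves theorem 1. $\square$

### A.4. Proof of theorem 2

Write $\mu_i=\mu(\mathbf x_i,\theta_*)$.

*Lemma 3.* Fix $\eta>0$ and take $C_0$ large. Suppose that $\theta_*$ has co-ordinates with $|\vartheta_*-\vartheta_0|\le r\le\bar r$, where $g$ and $\vartheta_0$ do not depend on the sample. Except on an event of probability
$$O\{\lambda^{-1}r^{-1}\sqrt{k/n}+(2k)^{CD}(nr)^{-1/2}\},\tag{12}$$
the program is feasible and its solutions satisfy
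$$n^{-1}\sum_i\int\mathrm{dist}\{z_i(w),\mu_i\}^2d\hat\nu_i\le\eta r^2.\tag{13}$$

*Proof.* Put $F_i(w)=F\{z_i(w)\mid\mathbf x_i\}$ and $w_i^*=(v_*-v_0,(\tilde B_*-\tilde B_0)\mathbf x_i)/r$. Then $z_i(w_i^*)=\mu_i$, and $w_i^*$ minimizes $F_i$.

We first record that
$$\|F_f\|_{C^{1,1}}\lesssim\|f\|_\infty.\tag{14}$$
Indeed, if $|f|\le1$, then $F_{1+f}$ and $F_{1-f}$ are both uniformly semiconcave, and $F_1$ is constant.

*Feasibility.* By (C3), the $L^{2j}$-norm of $1+|w_i^*|$ is at most $L_1\sqrt j/2$. By Chebyshev's inequality, except with probability $2/n$,
$$n^{-1}\sum_i(1+|w_i^*|)^j\le(L_1\sqrt j)^j\qquad(j=4,\ 2D+2).$$
Let $\nu_i^*$ weight the grid by the tensor product cardinal B-spline of degree $D$ centred at $w_i^*$. By Poisson summation, its moments up to degree $D$ equal those of the spline density. They are therefore polynomials in $w_i^*$ of degree at most $D$, and its mean is $w_i^*$. Its support lies within $\omega^{-\sigma}$ of $w_i^*$. Thus $\nu^*$ is feasible. By inequality (14), $\int F_i\,d\nu_i^*-F_i(w_i^*)\lesssim r^2\omega^{-\sigma}$.

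*Approximation.* By proposition 1 and the bounds on the derivatives of $\Gamma$, the functions $F\{\Gamma(\cdot)\mid\mathbf x_i\}$ have bounded Hölder–Zygmund norm of order $\sigma$ on $R^{2d}$. For a fixed integer $j>\sigma$, it follows that
$$\|F_i-F_i^\omega\|_\infty\lesssim(r/\omega)^\sigma,\qquad\|\nabla^jF_i^\omega\|_\infty\lesssim\omega^j(r/\omega)^\sigma .$$
By Bernstein's inequality, each further directional derivative costs at most a factor $\omega$. Hence $\bar P_i=E[P_i\mid\mathbf x_i]$ satisfies
$$|F_i(w)-F_i^\omega(0)-\bar P_i(w)|\lesssim(r/\omega)^\sigma\left\{1+\frac{(\omega|w|)^{D+1}}{(D+1)!}\right\}.$$
By constraint (c) and $D\ge15L_1^2\omega^2$, the expression in braces averages to at most 2 under any feasible $\nu$. Since $\sigma\ge2$, the average error is $O(r^2\omega^{-\sigma})$. The factor $r^2$ is what allows the same degree to be used at every radius.

*Noise.* Let $\xi_{iI}$ be the coefficient of $w^I$ in $P_i-\bar P_i$. Given the covariates, these are centred and independent over $i$. The loss $l_i$ is $O(r)$-Lipschitz, so $|\xi_{iI}|\lesssim r$ when $|I|=1$.

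A second derivative of $l_i^\omega$ is bounded by $Cr\omega$. By inequality (14) and duality, its $L^1(dy)$-norm at any $w$ is $O(r^2)$. Its $L^2(dy)$-norm is therefore $O(r^{3/2}\omega^{1/2})$. Bernstein's inequality and (C2) now give
$$\mathrm{sd}(\xi_{iI})\lesssim r^{3/2}\omega^{|I|}/I!\qquad(|I|\ge2).$$

For feasible $\nu$, the vector $(\int w^Id\nu_i)_{i\le n}$ lies in a subspace determined by the covariates.

- If $|I|=1$, the subspace has dimension at most $k+1$, and the vector has bounded root mean square.
- If $|I|\ge2$, the subspace has dimension at most $(2k)^D$, and the root mean square is at most $\{L_1\sqrt{2D+2}\}^{|I|}$.

Project $(\xi_{iI})_{i\le n}$ onto the subspace and apply the Cauchy–Schwarz inequality. Since $\sum_I(C\omega\sqrt D)^{|I|}/I!\le e^{C'D}$, the quantity $\mathcal N=\sup_\nu|n^{-1}\sum_i\int(P_i-\bar P_i)d\nu_i|$ satisfies
$$E[\mathcal N]\lesssim r\sqrt{k/n}+(2k)^{CD}r^{3/2}n^{-1/2}.$$

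*Conclusion.* Compare objective (4) at $\hat\nu$ and $\nu^*$, and use (C1). This gives
$$\lambda\,n^{-1}\sum_i\int\mathrm{dist}\{z_i(w),\mu_i\}^2d\hat\nu_i\le Cr^2\omega^{-\sigma}+2\mathcal N .$$
For large $C_0$ the first term is at most $\eta\lambda r^2/2$. Markov's inequality and $\lambda^{-1}\le e^{CD}$ give bound (12). $\square$

*Contraction in step 3.* Suppose that $|\vartheta_j-\vartheta_*|\le r=r_j$ and that the event of lemma 3 holds. Let $\mathcal J_i$ be the derivative of $\Gamma$ at $(v_*,\tilde B_*\mathbf x_i)$. In the ambient Euclidean space,
$$z_i(w)-\mu_i=r\mathcal J_i(w-w_i^*)+O(r^2|w-w_i^*|^2).$$
Integrate against $\hat\nu_i$ and use constraints (a) and (c). With $(v,\tilde B)=\vartheta_j+r(\hat u,\hat U)$, we obtain
$$n_j^{-1}\sum_i|\mathcal J_i(v-v_*,(\tilde B-\tilde B_*)\mathbf x_i)|^2\le2\eta r^2+Cr^4 .$$

The left-hand side is a quadratic form in $d(k+1)$ variables. Letting $\theta\to\theta_*$ in inequality (3) shows that the expectation of its matrix is bounded below by a positive constant. Each entry has variance $O(1/n_j)$. The matrix is therefore bounded below as well, except with probability $O(k^2/n_j)$.

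For small constants $\eta$ and $r_0$ we conclude that $|(v,\tilde B)-\vartheta_*|\le r/2$. Projection onto the unit ball cannot increase this distance. Hence $|\vartheta_{j+1}-\vartheta_*|\le r_{j+1}$.

*Steps 1 and 2.* Take $C_1$ so large that $(2k)^{C(D+D_0)}\le n^{1/8}$. All the events used for these two steps then fail with probability $O(n^{-1/8})$. Let $\|\cdot\|_n$ be the root mean square over the first half sample. Lemma 3 gives $\|\hat z-\mu\|_n\lesssim\sqrt\eta$. By Chebyshev's inequality, the sample second-moment matrix of $\mathbf x$ lies between $I/2$ and $2I$. We show that some candidate is within $C\delta$ of $\theta_*$.

In case (ii), take a net point $q$ within $\delta$ of $q_*$. The truncated logarithm of $\hat z_i$ differs from $B_*\mathbf x_i$ by $O\{\delta+\mathrm{dist}(\hat z_i,\mu_i)\}$. The fitted slope is therefore within $C(\delta+\sqrt\eta)$ of $B_*$.

In case (i), let $h_*=\mu(\cdot,\theta_*)$, and let $h_0$ be its Hermite projection of degree $D_0$. The second derivative of $h_*$ has bounded Frobenius norm. In Gaussian $L^2$ this implies
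$$\|h_*-h_0\|_2\lesssim D_0^{-1},\qquad\|\nabla(h_*-h_0)\|_2\lesssim D_0^{-1/2}.$$
By Chebyshev's inequality and hypercontractivity, the sample Gram matrix of the orthonormal Hermite polynomials of degree at most $D_0$ exceeds $I/2$, and $\|h_*-h_0\|_n\lesssim D_0^{-1}$. Thus $\|\hat h-h_0\|_2\lesssim\sqrt\eta+D_0^{-1}$. Choosing $D_0$ large and then $\eta$ small, we obtain
$$\|\nabla(\hat h-h_*)\|_2\le C(\sqrt{D_0\eta}+D_0^{-1/2})\le\delta .$$

The matrix $\nabla h_*$ annihilates the kernel of $B_*$, which has codimension at most $d$. The choice of $\Pi$ therefore gives $\|\nabla\hat h\,(I-\Pi)\|_2\le\delta$, and so $\|\nabla h_*\,(I-\Pi)\|_2\le2\delta$. With probability bounded below, $|B_*\mathbf x|$ is less than half the injectivity radius, where the derivative of the exponential map has a bounded inverse. Hence $\|B_*(I-\Pi)\|\lesssim\delta$, as required.

In both cases the selected candidate $\theta$ satisfies $\|\mathrm{dist}\{\mu(\cdot,\theta),\mu(\cdot,\theta_*)\}\|_n\lesssim\delta+\sqrt\eta$. Apply inequality (11) with $y$ replaced by $\mu(\mathbf x,\theta_*)$, and then inequality (3). For small $\delta$ and $\eta$, this gives $|\vartheta_0-\vartheta_*|\le r_0$. The constants are chosen in the order $r_0,\delta,D_0,\eta,C_0,C_1$.

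*Error probability.* We have $\sum_jn_j\le n/2$, $n_j\asymp n(\epsilon_n/r_j)^{1/2}$ and $n\epsilon_n\ge\sqrt n$. Given that the earlier rounds succeed, bound (12) shows that round $j$ fails with probability
$$O\{(\epsilon_n/r_j)^{3/4}+n^{-1/8}(\epsilon_n/r_j)^{1/4}\}.$$
If all the rounds before round $j$ succeed, the final error is $O(r_j)$, because the remaining updates have total length at most $2r_j$. Summing over the rounds with $r_j\ge t\epsilon_n/C$ proves the probability bound.

*Running time.* By condition (5), each of the $O(\log n)$ programs has $n^{O(1)}$ variables and constraints. The coefficients of $P_i$ are integrals, in fixed dimension, of a bounded Lipschitz function against derivatives of a Schwartz kernel. Riemann sums give them to accuracy $n^{-C}$ in polynomial time. These errors, and rounding the covariates, change objective (4) by a negligible fraction of $\lambda r^2$ on the feasible set. The programs are then solvable in polynomial time, and the nets have constant size. $\square$

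### A.5. Proof of theorem 3

We use standard properties of barycentres in non-positive curvature (Sturm, 2003). The function $F(\cdot\mid\mathbf x)$ is 1-strongly convex, so model (2) implies the growth condition with $\lambda=\frac12$. Its minimizer $\mu(\mathbf x,\theta_*)$ lies in the ball $B(o,A)$.

Since $E[\mathbf x]=0$, the point $q$ is the barycentre of $\mu(\mathbf x,\theta)$ for every $\theta$. Hence $q_*\in B(o,A)$, $|B_*\mathbf x|\le2A$ and $\|B_*\|\le R:=2A$. Contraction of barycentres gives
$$\mathrm{dist}(q,q_*)\le E[\mathrm{dist}\{\mu(\mathbf x,\theta),\mu(\mathbf x,\theta_*)\}].$$
The map $\mathrm{Log}_q$ is 1-Lipschitz and depends smoothly on $q$, so inequality (3) follows near $\theta_*$. Condition (C3) justifies differentiating under the expectation. This yields the lower bound on the quadratic form used in step 3.

Compose $\Gamma$ with a smooth compactly supported map of $R^{2d}$ that is the identity on the ball of radius $10A+1$. This leaves $\Gamma$ unchanged near all the true linear predictors. The losses now have bounded derivatives of every order, uniformly in $y$. Lemma 3 and the contraction argument therefore hold with $\sigma=2$ and $\bar r=3A$, without any density.

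In step 2, let $q$ minimize $\sum_i\mathrm{dist}(q,\hat z_i)^2$ over a fine fixed net of $B(o,A)$, and regress $\mathrm{Log}_q(\hat z_i)$ on $\mathbf x_i$. By lemma 3, Chebyshev's inequality on the net and strong convexity, $q$ is within any prescribed constant of $q_*$. The slope is then controlled as in case (ii). The rest of the proof is unchanged. $\square$

### A.6. Proof of theorem 4

*Lemma 4.* Let $\xi$ be standard normal, let $\nu$ be large and let $D\le\nu^2/200$. There is a real function $a_\nu$ with $\sup|a_\nu-1|\le e^{-\nu^2/4}$ such that $E[a_\nu(\xi)e^{i\nu\xi}\xi^j]=0$ for $j=0,\dots,D$.

*Proof.* Let $h_0,\dots,h_D$ be the orthonormal polynomials for the weight $e^{-\xi^2}$. Cauchy's estimate for the Hermite generating function, on the circle of radius $\sqrt j$, gives $|h_j(\zeta)|\le\exp(9j+|\zeta|^2/8)$ for complex $\zeta$. We seek
$$a_\nu(\xi)=1+2e^{-\xi^2/2}\,\mathrm{Re}\Big\{e^{-i\nu\xi}\sum_jp_jh_j(\xi)\Big\}.$$
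The required equations are $\mathbf p+Q\bar{\mathbf p}=-\mathbf g$, where
$$g_j=\int h_je^{i\nu\xi-\xi^2/2}d\xi,\qquad Q_{jj'}=\int h_jh_{j'}e^{2i\nu\xi-\xi^2}d\xi .$$
Shifting the contours by $i\nu$ gives $|g_j|\lesssim e^{9D-3\nu^2/8}$ and $|Q_{jj'}|\lesssim e^{18D-3\nu^2/4}$. The equations are therefore solvable by contraction, with $\max_j|p_j|\lesssim e^{9D-3\nu^2/8}$. Consequently $|a_\nu-1|\le C(D+1)e^{18D-3\nu^2/8}\le e^{-\nu^2/4}$. $\square$

Apply proposition 2 with $\Omega=\lfloor(\varepsilon_0/\lambda)^{1/\sigma}\rfloor$. Put $b=R/|V|$ and $D=\lfloor(b\varepsilon_0\Omega)^2/200\rfloor$, so that $D\asymp\lambda^{-2/\sigma}$. Define
$$\gamma(\xi,y)=\sum_\ell a_{b\ell}(\xi)\,\mathrm{Re}\{e^{i\ell b\xi}\psi_\ell(y)\}.$$
For a unit vector $\mathbf s$, let $P_{\mathbf s}$ have standard normal covariates and conditional density $1+\gamma_{\mathbf s}$, where $\gamma_{\mathbf s}(\mathbf x,y)=\gamma(\mathbf s^{\rm T}\mathbf x,y)$.

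For small $\lambda$ we have $|a_{b\ell}-1|\le1/\Omega$. The conditional law is then the image under $\exp(b\,\mathbf s^{\rm T}\mathbf x\,V)$ of a density $1+\psi$ covered by proposition 2. Hence (C1) and (C2) hold, with $\theta_*=(o,bV\mathbf s^{\rm T})$.

Let $P_0$ make $y$ uniform and independent of $\mathbf x$. By lemma 4, $\gamma(\cdot,y)$ has no Hermite component of degree at most $D$. Therefore
$$|\langle\gamma_{\mathbf s},\gamma_{\mathbf s'}\rangle_{P_0}|\le|\mathbf s^{\rm T}\mathbf s'|^{D+1}.$$

Draw $\mathbf s$ uniformly from the sphere. For a fixed query $\phi$, let $\pi_\phi$ be the probability of the set $\mathcal S=\{\mathbf s:\langle\phi,\gamma_{\mathbf s}\rangle_{P_0}>\tau\}$. For an independent copy $\mathbf s'$ we have $P(|\mathbf s^{\rm T}\mathbf s'|>k^{-1/4})\le2e^{-\sqrt k/2}$. The Cauchy–Schwarz inequality gives
$$\tau^2\pi_\phi^2\le\|E_{\mathbf s}[\gamma_{\mathbf s}1_{\mathcal S}]\|_2^2\le\pi_\phi^2k^{-(D+1)/4}+2e^{-\sqrt k/2}.$$
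If $\tau\ge k^{-D/8}$ and $k\ge16$, then $\pi_\phi\le2k^{D/8}e^{-\sqrt k/4}$. The same bound holds for $-\phi$.

Condition on the internal randomness of the algorithm, and answer each query by its expectation under $P_0$ whenever this is valid. By the union bound, with probability tending to 1 over $\mathbf s$, all $\exp(\sqrt k/5)$ such answers are valid for $P_{\mathbf s}$. On this event the output does not depend on $\mathbf s$.

The directions for which a fixed output has error at most $R/2$ have pairwise inner products at least $\frac12$. They have probability at most $e^{-k/8}$. The average failure probability thus tends to 1, which proves theorem 4. $\square$

### A.7. Proof of theorem 5

Apply proposition 2 with $\Omega=k$ and all $a_\ell=1$. Let $\mathcal L$ be its set of $O(k)$ frequencies, and put $b=R/|V|$. For $\mathbf s\in\{-1,1\}^k$, set $t=b\,\mathbf s^{\rm T}\mathbf x/\sqrt k$ and
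$$f(y\mid\mathbf x)=\frac1{|\mathcal L|}\sum_{\ell\in\mathcal L}\big[1+\mathrm{Re}\{e^{i\ell t}\psi_\ell(y)\}\big]=1+\frac{\psi\{\exp(-tV)\cdot y\}}{|\mathcal L|}.\tag{15}$$
This law satisfies (C1) and (C2), with $\lambda=c_2k^{-1-\sigma}$ and $B_*=bV\mathbf s^{\rm T}/\sqrt k$. The transported error $\exp(-tV)\cdot y$ is independent of $\mathbf x$ and has a known law.

We convert a learning with errors pair $(\mathbf a,z)$ into an observation as follows.

(a) Draw $\ell$ uniformly from $\mathcal L$, and put $h=2\pi\sqrt k/(b\ell)$. Then $h\lesssim k^{-1/2}$.

(b) Draw $\mathbf u$ uniformly from $[0,1)^k$. Draw $\mathbf x$ from the standard normal law conditioned on $\mathbf x/h\equiv(\mathbf a+\mathbf u)/p$ modulo $Z^k$.

(c) Draw $y$ from the density $1+\mathrm{Re}\{e^{2\pi iz/p}\psi_\ell(y)\}$.

The vector $(\mathbf a+\mathbf u)/p$ is uniform on the torus. By Poisson summation, a standard normal vector divided by $h$ is, modulo $Z^k$, within $Ce^{-k/C}$ of uniform in total variation. Given $\ell$, the simulated $\mathbf x$ is therefore equally close to standard normal. Moreover,
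$$\ell t=2\pi\,\mathbf s^{\rm T}\mathbf x/h\equiv2\pi(z-e+\mathbf s^{\rm T}\mathbf u)/p\pmod{2\pi}.$$
Each simulated observation is thus within $C\{e^{-k/C}+(k+E|e|)/p\}$ of law (15) in total variation.

Step (b) samples $k$ one-dimensional discrete normal laws. The densities in step (c) are $O(k)$-Lipschitz on a fixed manifold, so polynomial size tables in charts approximate them. Both steps can be carried out by polynomial size circuits with any prescribed inverse polynomial error in total variation.

Suppose that an estimator as in theorem 5 exists, and that it reads $n\le k^{C'}$ observations. Take $C=C'+2$ in (LWE). The whole simulated sample is then within $o(1)$ of a true sample. With probability at least $0.9-o(1)$ we obtain $\|\hat B-B_*\|\le R/(2\sqrt k)$. On this event the signs of $\hat B^{\rm T}V$ equal $\mathbf s$, which contradicts (LWE). $\square$
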